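\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}
\usepackage[ruled,vlined]{algorithm2e}

\newcommand{\struct}{\textsc{struct}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cC}{\mathcal{C}}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}

\begin{document}

\title{\LARGE\bf Adding Independent Subformulas: Tight Bounds for\\
Black-Box Approximate Counting with \textit{k}-CNF Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many queries are needed to approximate the number of satisfying
assignments of an arbitrary $n$-variable Boolean function $\Phi$, when a query
asks whether $\Phi\land\psi$ is satisfiable.
If $\psi$ consists of variable-disjoint subformulas with at most
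$k\le\sqrt n$ variables each, the answer for constant error is
$(\Theta(\sqrt k))^{n/k}$.
If $\psi$ may be the conjunction of two such formulas, then
$2^{O(n/k)}\poly(n)$ queries suffice for every $k\ge3$.
This is optimal up to the constant in the exponent and the polynomial factor,
even if $\psi$ may be any $k$-CNF.
The previous bound for $k$-CNF queries was $2^{O(n\log^2k/k)}$.
The same construction removes the factor $\log^2k$ from the exponent in the
isolation lemma for $k$-CNFs of Calabro, Impagliazzo, Kabanets and Paturi.
\end{abstract}

\section{Introduction}
\label{sec:intro}

\paragraph{Background.}
Many approximation schemes for the number $\#\Phi$ of satisfying assignments
of an $n$-variable formula $\Phi$ are built around a satisfiability test.
Thurley~\cite{T} uses the test to explore the \emph{elimination tree}, whose
nodes arise from $\Phi$ by fixing one variable after another, and switches to
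Monte Carlo sampling once many solutions have been seen.
If a test has unit cost, this takes about $2^{n/2}$ steps; see also Clinch et
al.~\cite{CGMW}.
Schmitt and Wanka~\cite{SW} accelerate Thurley's scheme for $k$-CNFs by
extracting small \emph{independent} (variable-disjoint) subformulas from
$\Phi$, which they call \struct{}s.
These shrink both the tree and the sample space.

A second line of work adds constraints to $\Phi$.
With long random parity constraints, polynomially many tests suffice to
count approximately~\cite{St}, and a single solution can be isolated with
probability $\Omega(1/n)$~\cite{VV}.
Much more is lost if the added clauses must have width at most $k$ and no new
variables are allowed.
Calabro et al.~\cite{CIKP} isolate a solution with probability
$2^{-O(n\log^2k/k)}$.
After work by Traxler~\cite{Tr}, Dell and Lapinskas~\cite{DL} obtained an
approximation scheme with $2^{O(n\log^2k/k)}$ tests.
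To our knowledge, these two exponents are the best ones published.

For fixed $k$, recent preprints count the solutions of a $k$-CNF exactly in
time $2^{o(n)}$; see Gaspers~\cite{G} and the preprints by OpenAI and Anthropic
cited there.
We do not use these results, and we claim no new running time for
$\#k$-SAT with fixed~$k$.
Our subject is the reduction from counting to decision, where $\Phi$ is
arbitrary and $k$ may grow with~$n$.

\paragraph{Topic of this work.}
The scheme of~\cite{SW} depends on the independent subformulas that $\Phi$
happens to contain.
We ask how much independent subformulas can achieve if the algorithm may
\emph{write them itself}, and whether their independence is an obstacle.

The algorithm has no access to $\Phi$ except through \emph{queries}.
A query names a formula $\psi$ on the same $n$ variables and learns whether
$\Phi\land\psi$ is satisfiable.
From now on, a \struct{} is any Boolean function of at most $k$ variables,
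so every \struct{} can be written as a $k$-CNF.
We compare four classes of queries,
$\cP_k\subseteq\cI_k\subseteq\cI_k^2\subseteq\cC_k$.
\begin{itemize}
\item[$\cP_k$:] A partition of the variables into $\lceil n/k\rceil$ blocks is
prescribed, all but the first of size exactly $k$.
The formula $\psi$ is a conjunction of one \struct{} per block.
\item[$\cI_k$:] $\psi$ is any conjunction of independent \struct{}s.
\item[$\cI_k^2$:] $\psi$ is the conjunction of two formulas from $\cI_k$.
\item[$\cC_k$:] $\psi$ is any $k$-CNF.
\end{itemize}
The class $\cP_k$ corresponds to the colourful independence oracle of Dell,
Lapinskas and Meeks~\cite{DLM1} with $r=\lceil n/k\rceil$ colour classes.
For that oracle, $r^{O(r)}k^{3r+O(1)}$ queries are known to
suffice~\cite{BBGM}, and lower bounds with a loss of $r^{O(r)}$ are proved
in~\cite{DLM2}.
These results are meant for small $r$ and say nothing when $k$ is fixed.

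\paragraph{New Results.}
Table~\ref{tab:res} summarizes our bounds for $k\le\sqrt n$.
Every $k$ variables multiply the number of queries by $\Theta(k)$ if the blocks
are prescribed, and by $\Theta(\sqrt k)$ if the algorithm chooses them.
With a second set of independent subformulas the factor drops to a constant,
and arbitrary $k$-CNFs can improve only the value of this constant.

\begin{table}[ht]\small
\centering
\caption{\label{tab:res}Base-$2$ logarithm of the optimal number of queries for
relative error $1/2$, for $3\le k\le\sqrt n$ and large $n$.
For error $\varepsilon$, our schemes make $O(\varepsilon^{-2})$ times as many
queries.}
\medskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l|ll}
queries & previous upper bound & this paper & \\ \hline
$\cP_k$ & $O(\frac nk\log n)$ \cite{BBGM},\quad $\frac n2+O(\log n)$ \cite{T}
 & $\frac nk\,(\log k\pm O(1))$ & Thms.~\ref{thm:P}, \ref{thm:lowI}\\
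$\cI_k$ & as for $\cP_k$
 & $\frac nk\,(\frac12\log k\pm O(1))$ & Thms.~\ref{thm:I}, \ref{thm:lowI}\\
$\cI_k^2$ & as for $\cP_k$
 & $\Theta(\frac nk)$ & Thms.~\ref{thm:two}, \ref{thm:lowC}\\
$\cC_k$ & $O(\frac nk\log^2k)$ \cite{DL}
 & $\Theta(\frac nk)$ & Thms.~\ref{thm:two}, \ref{thm:lowC}
\end{tabular}
\end{table}

Up to polynomial factors in the number of queries, the last two rows hold for
all $3\le k\le n$.
In particular, polynomially many $k$-CNF queries suffice if and only if
$k=\Omega(n/\log n)$.
We also show that a random formula from $\cI_k^2$ isolates a solution of any
satisfiable $\Phi$ with probability $2^{-O(n/k)}/\poly(n)$
(Theorem~\ref{thm:iso}).
All our \struct{}s are systems of parity equations, and the schemes spend
polynomial time per query.
The constants are large and we have not optimized them.
The lower bounds are unconditional, but they concern only algorithms that work
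for every Boolean function $\Phi$ and see it through queries alone.

Several ingredients have known origins.
Hashing blocks at the rates given by the chain rule is the idea of
Slepian--Wolf coding~\cite{SlW}, and one sampling rate per block is guessed
in~\cite{DLM1}.
Estimating a reciprocal by a waiting time goes back at least to Karp, Luby and
Madras~\cite{KLM}.
Lemma~\ref{lem:smooth} uses the telescoping of conditional entropies familiar
from correlation rounding~\cite{RT}, and isolation in two stages is taken
from~\cite{CIKP}.
The step that removes all logarithms from the exponent is
Lemma~\ref{lem:heap}: when the blocks are arranged in a heap and neighbouring
blocks share equations, $O(1)$ guessed bits per block suffice.

\paragraph{Organization of Paper.}
Sec.~\ref{sec:prelim} reduces counting to guessing how many equations each
\struct{} should have.
We solve this guessing problem with increasing efficiency for prescribed blocks
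(Sec.~\ref{sec:P}), for random blocks (Sec.~\ref{sec:I}), and for two sets of
independent subformulas (Sec.~\ref{sec:two}).
Sec.~\ref{sec:low} contains the lower bounds.

\section{Random Structs, Elimination Trees, and Monte Carlo Counting}
\label{sec:prelim}

Let $S\subseteq\{0,1\}^n$ be the set of solutions of $\Phi$, and let
$0<\varepsilon\le1$.
A \emph{randomized approximation scheme} (RAS) outputs, with probability at
least $3/4$, a number that differs from $|S|$ by at most $\varepsilon|S|$.
We count its queries in the worst case.
Logarithms are to base $2$, and all hidden constants are absolute.
We write $x[B]$ for the restriction of an assignment $x$ to a set $B$ of
variables.

Each of our four classes is closed under adding unit clauses: a unit clause
joins a \struct{} that contains its variable, or else becomes a new one.
Hence a depth-first search of the binary elimination tree lists the solutions
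of $\Phi\land\psi$ with a delay of $O(n)$ queries, all from the class of~$\psi$.

\subsection{Plans}

Let $\pi=(B_1,\dots,B_r)$ be an ordered partition of the variables into
\emph{blocks}.
A \emph{plan} is a list of pairs $(G_j,\lambda_j)$.
Each \emph{group} $G_j$ is a union of blocks with $|G_j|\le k$, and its
\emph{rate} $\lambda_j$ is a nonnegative integer.
The \emph{total} of the plan is $m=\sum_j\lambda_j$.

A plan defines a random formula $\psi$ with one \struct{} per group.
The \struct{} of $G_j$ consists of $\lambda_j$ equations
$\sum_{i\in G_j}c_ix_i=c$ over $\mathbb F_2$, where all coefficients and
right-hand sides are independent uniform bits.
Let $Q$ be the solution set of $\psi$.
Whatever the left-hand sides are, a given $x$ lies in $Q$ with
probability~$2^{-m}$.
So we can sample $Q$ conditioned on $x\in Q$ by drawing the left-hand sides
and choosing the right-hand sides to fit $x$.
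We denote the resulting set by $Q_x$. For every~$y$,
\begin{equation}\label{eq:pair}
\Pr[y\in Q_x]=\prod_{j:\;x[G_j]\ne y[G_j]}2^{-\lambda_j}.
\end{equation}
We say that the plan \emph{covers} a vector $(a_1,\dots,a_r)$ if, for every
$I\subseteq\{1,\dots,r\}$, the rates of the groups that contain some block
$B_t$ with $t\in I$ sum to at least $\sum_{t\in I}a_t$.

\subsection{Reading the rates off an elimination tree}

Let $\emptyset\ne T\subseteq\{0,1\}^n$.
Consider the elimination tree of $T$ that fixes the whole block $B_t$ on the
way to level $t$ and keeps only nonempty nodes.
The node on level $t$ above $x\in T$ is the set $T_t(x)$ of all elements of $T$
that agree with $x$ on $B_1\cup\dots\cup B_t$. Put
\[
p_t(x)=\frac{|T_t(x)|}{|T_{t-1}(x)|},\qquad
a_t(x)=\lfloor-\log p_t(x)\rfloor+1 .
\]
We call $a(x)=(a_1(x),\dots,a_r(x))$ the \emph{profile} of $x$.
It depends on $T$ and $\pi$.
Since $\prod_tp_t(x)=1/|T|$,
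\begin{equation}\label{eq:profile}
1\le a_t(x)\le n+1,\qquad 2^{-a_t(x)}\le p_t(x),\qquad
\sum_ta_t(x)\le\log|T|+r .
\end{equation}

\begin{lem}\label{lem:kraft}
For every $y\in\{0,1\}^n$,
\[
\sum_{x\in T}\ \prod_{t:\;x[B_t]\ne y[B_t]}p_t(x)\le2^r.
\]
\end{lem}

\begin{proof}
Give the edge from $T_{t-1}(x)$ to $T_t(x)$ weight $1$ if $x[B_t]=y[B_t]$, and
weight $p_t(x)$ otherwise.
Among the edges from a node to its children, at most one is of the first kind,
and the others have total weight at most $1$.
So the products of the weights along the paths from the root to level $r$ sum
to at most~$2^r$.
\end{proof}

Profiles are unknown to the algorithm, so it has to guess a plan.
A \emph{planner with $r$ blocks} receives $n$, $k$ and $m$.
It draws an ordered partition $\pi$ into $r$ blocks and then a plan with
total~$m$.
For $x\in T$, let $g_\pi(x)$ be the probability, given $\pi$, that this plan
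covers $a(x)$.
The planner has \emph{loss} $M$ if
\[
\E\log\frac1{g_\pi(X)}\le\log M
\]
for all $m$ and all $T$ with $1\le|T|\le2^{m-r}$.
Here $X$ is uniform on $T$ and independent of $\pi$.
Note that for such $T$, \eqref{eq:profile} gives $\sum_ta_t(x)\le m$.

From now on, $Q$ and $Q_x$ include the random choice of the plan.
For $x\in S$, let
\[
h(x)=\E\,\frac1{|S\cap Q_x|}>0 .
\]

\begin{lem}\label{lem:h}
Let the planner have $r$ blocks and loss $M$, and let $1\le|S|\le2^{m-r}$.
Then the average of $h$ over any nonempty $T\subseteq S$ is at least
$|T|/(2^rM|S|)$. Moreover,
\[
\sum_{x\in S}\frac1{h(x)}\le(n+1)\,2^rM\,|S| .
\]
\end{lem}

\begin{proof}
Take $p_t$ and $a_t$ with respect to $T$, and for $x\in T$ put
\[
Z_\pi(x)=\sum_{y\in S}\ \prod_{t:\;x[B_t]\ne y[B_t]}p_t(x).
\]
Fix $\pi$ and a plan that covers $a(x)$.
By \eqref{eq:pair} and \eqref{eq:profile}, the expectation of $|S\cap Q_x|$ is
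then at most $Z_\pi(x)$.
By Jensen's inequality, the expectation of its reciprocal is at least
$1/Z_\pi(x)$.
Hence $h(x)\ge\E_\pi[g_\pi(x)/Z_\pi(x)]$.
Lemma~\ref{lem:kraft} gives $\E Z_\pi(X)\le2^r|S|/|T|$.
Two more applications of Jensen's inequality yield
\[
\log\E h(X)\ \ge\ \E\log g_\pi(X)-\log\E Z_\pi(X)\ \ge\
\log\frac{|T|}{2^rM|S|}.
\]
Now let $T$ consist of $i$ elements of $S$ with the smallest values of $h$.
It follows that the $i$-th smallest value is at least $i/(2^rM|S|)$.
The second claim follows from $\sum_{i\le2^n}1/i\le n+1$.
\end{proof}

\subsection{Monte Carlo counting with a planner}

Algorithm~\ref{alg:trial} picks a solution $x$ with probability proportional to
$h(x)$. It then corrects this bias with a waiting time of mean $1/h(x)$.

\begin{algorithm}[ht]
\caption{\textsc{Trial}$(m)$}
\label{alg:trial}
draw $Q$ from a plan with total $m$, and list $S\cap Q$\;
\lIf{$S\cap Q=\emptyset$}{\Return $0$}
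choose $x\in S\cap Q$ uniformly at random\;
\For{$j=1,2,\dots$}{
 draw a new plan with total $m$ and a new set $Q_x$\;
 list $S\cap Q_x$; on finding the $i$-th element, $i\ge2$, abandon the listing
 with probability $1/i$\;
 \lIf{the listing was not abandoned}{\Return $j\cdot2^m$}
}
\end{algorithm}

\begin{lem}\label{lem:ras}
Suppose a planner has $r$ blocks and loss $M$, and its formulas lie in one of
our four classes.
Then there is a RAS with $O(\varepsilon^{-2}n^5\,4^rM)$ queries from this class.
\end{lem}

\begin{proof}
Assume first that $|S|\le2^d$, and let $Y$ be the output of \textsc{Trial}$(m)$
for $m=d+r$.
A given $x\in S$ is chosen with probability $2^{-m}h(x)$.
A listing of $f$ elements is completed with probability
$\prod_{i=2}^f(1-1/i)=1/f$.
So, given $x$, the number of iterations is geometric with success probability
$h(x)$. It has mean $1/h(x)$ and second moment at most $2/h(x)^2$.
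With Lemma~\ref{lem:h},
\[
\E Y=|S|,\qquad
\E Y^2\le2^{m+1}\sum_{x\in S}\frac1{h(x)}\le W4^d,
\qquad\text{where } W=2(n+1)4^rM .
\]
The expected size of $S\cap Q$ and the expected number of iterations both equal
$2^{-m}|S|\le1$.
An iteration reaches an $i$-th element, $i\ge2$, with probability at most
$1/(i-1)$, so it lists $O(n)$ elements in expectation.
By Wald's identity, a trial makes $O(n^2)$ queries in expectation.

The RAS runs rounds $d=n,n-1,\dots,0$.
In round $d$ it averages $N=\lceil1280(n+1)W\varepsilon^{-2}\rceil$ trials.
If the average is at least $\frac38\cdot2^d$, it outputs the average and stops.
If no round does so, it outputs~$0$.

Call round $d$ \emph{valid} if $|S|\le2^d$.
By Chebyshev's inequality, the error in a valid round exceeds
$\varepsilon2^d/8$ with probability at most $1/(20(n+1))$.
Suppose that this happens in no valid round.
The first round is valid.
If a valid round gives no output, then $|S|<2^{d-1}$, so either the next round
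is valid, or $d=0$ and $S$ is empty.
If it gives an output, then $|S|\ge2^d/4$, and the error is at most
$\varepsilon|S|$.

The valid rounds together make $O(n^3N)$ queries in expectation.
We halt the scheme when it exceeds twenty times this bound.
The total failure probability is at most $1/10$.
\end{proof}

\section{Thinning the Tree: Adding One Struct per Block}
\label{sec:P}

The simplest planner uses the $r=\lceil n/k\rceil$ prescribed blocks as groups.
It draws $\lambda_2,\dots,\lambda_r$ independently with
\[
\Pr[\lambda_t=a]=\frac1{k+1}\Big(\frac k{k+1}\Big)^{a-1},\qquad a\ge1,
\]
and sets $\lambda_1=m-\sum_{t\ge2}\lambda_t$.
Here and below, if some rate turns out negative, the planner gives rate $m$ to
the first group and rate $0$ to all others.

If $\lambda_t=a_t(x)$ for all $t\ge2$, then $\lambda_1\ge a_1(x)$, so the plan
covers $a(x)$.
Moreover $\E[a_t(X)-1]\le\E[-\log p_t(X)]\le k$, because the middle term is a
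conditional entropy of $k$ bits. Therefore
\[
\E\log\frac1{g_\pi(X)}\le(r-1)\Big(\log(k+1)+k\log\big(1+\tfrac1k\big)\Big)
\le\frac nk\log\big(e(k+1)\big),
\]
and Lemma~\ref{lem:ras} gives our first bound.

\begin{theorem}\label{thm:P}
For $1\le k\le n$, there is a RAS with
$\varepsilon^{-2}(O(k))^{n/k}\poly(n)$ queries from $\cP_k$.
\end{theorem}

The factor $k$ per block is spent on guessing the profile exactly.
In the next section we make the profile easier to guess, and in
Sec.~\ref{sec:two} we avoid guessing it exactly.

\section{Adding Independent Subformulas on Random Blocks}
\label{sec:I}

Now order the variables uniformly at random and cut the order into
$r=\lceil n/k\rceil$ consecutive blocks, all but the first of size $k$.
Then consecutive entries of the profile are close on average.

\begin{lem}\label{lem:smooth}
Let $k\le\sqrt n$, and let $X$ be uniform on a nonempty set $T$. Then
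\[
\sum_{t=2}^{r-1}\E\,|a_{t+1}(X)-a_t(X)|\le12\,r\sqrt k .
\]
\end{lem}

\begin{proof}
Let $X_1,\dots,X_n$ be the bits of $X$ in the random order.
For $0\le j<i\le n$, let $P_{j,i}$ be the conditional distribution of $X_i$,
given the order and $X_1,\dots,X_j$.
Put $w_{j,i}=-\log P_{j,i}(X_i)\ge0$.
By symmetry, $\eta_j=\E w_{j,i}$ does not depend on $i$.
These numbers are conditional entropies, so
$1\ge\eta_0\ge\dots\ge\eta_{n-1}\ge0$.
Also $\E w_{j,i}^2\le2\max_{0<p\le1}p\log^2p<3$.

We first show that
\begin{equation}\label{eq:pinsker}
\E\,|w_{j,i}-w_{j',i}|\le3\sqrt{\eta_j-\eta_{j'}}
\qquad\text{for } j\le j'<i .
\end{equation}
Condition on the order and on $X_1,\dots,X_{j'}$.
Write $P=P_{j,i}$ and $P'=P_{j',i}$, and let
$\Delta=\sum_bP'(b)\log(P'(b)/P(b))$.
By $\ln z\le z-1$ and Pinsker's inequality,
\[
\sum_bP'(b)\Big|\log\frac{P'(b)}{P(b)}\Big|
\le\Delta+2\log e\sum_b\max\{P(b)-P'(b),0\}
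\le\Delta+2\sqrt\Delta .
\]
Since $\E\Delta=\eta_j-\eta_{j'}\le1$, taking expectations
proves~\eqref{eq:pinsker}.

Let $B_t$ and $B_{t+1}$ occupy the positions $j+1,\dots,j+2k$, and put
$\delta_t=\eta_j-\eta_{j+2k-1}$.
By the chain rule, $-\log p_t(X)$ is the sum of the $w_{i-1,i}$ over the
positions $i$ of $B_t$, and likewise for $B_{t+1}$.
Replace each of these $2k$ terms by $w_{j,i}$.
By~\eqref{eq:pinsker}, the expected total error is at most $6k\sqrt{\delta_t}$.
The difference of the two sums becomes
\[
\sum_{u=1}^k\,(w_{j,\,j+k+u}-w_{j,\,j+u}).
\]
Exchanging the variables at positions $j+u$ and $j+k+u$ preserves the
distribution of the order, negates the $u$-th summand and leaves the others
unchanged.
So the summands are orthogonal.
Each has second moment at most $6$, and thus the sum has expected absolute value
at most $\sqrt{6k}$.
Allowing for rounding,
\[
\E\,|a_{t+1}(X)-a_t(X)|\le1+\sqrt{6k}+6k\sqrt{\delta_t}.
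\]
We have $\sum_t\delta_t\le2$, so $\sum_t\sqrt{\delta_t}\le\sqrt{2r}$.
Finally, $k\le\sqrt n$ implies $k\le r$ and hence $k\sqrt r\le r\sqrt k$.
The lemma follows from $1+\sqrt6+6\sqrt2<12$.
\end{proof}

\begin{theorem}\label{thm:I}
For $1\le k\le\sqrt n$, there is a RAS with
$\varepsilon^{-2}(O(\sqrt k))^{n/k}$ queries from $\cI_k$.
\end{theorem}

\begin{proof}
The groups are the random blocks. Let $s=\lceil\sqrt k\rceil$.
The planner draws $\lambda_2$ uniformly from $\{1,\dots,n+1\}$.
For $2\le t<r$ it independently draws the difference
$\lambda_{t+1}-\lambda_t=z\in\mathbb Z$ with probability
$\frac1{2s+1}\big(\frac s{s+1}\big)^{|z|}$.
It sets $\lambda_1=m-\sum_{t\ge2}\lambda_t$.
As before, the plan covers $a(x)$ if $\lambda_t=a_t(x)$ for all $t\ge2$.
By Lemma~\ref{lem:smooth},
\[
\E\log\frac1{g_\pi(X)}
\le\log(n+1)+r\log(2s+1)+\frac{\log e}s\cdot12\,r\sqrt k .
\]
So the loss is $(n+1)(O(\sqrt k))^r$, and Lemma~\ref{lem:ras} applies.
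Since $n/k\ge\sqrt n$, polynomial factors are absorbed by the constant in the
base.
\end{proof}

\section{Adding Two Sets of Independent Subformulas}
\label{sec:two}

If a block lies in two groups, its entry $a_t$ can be split between them in any
way, and the planner does not need to know how.
We use this freedom to round all rates to values that are cheap to guess.

\subsection{Arranging the blocks in a heap}

Let $k\ge3$. Fix a partition of the variables into
$r=\lceil n/\lfloor k/3\rfloor\rceil=O(n/k)$ blocks of size at most $k/3$.
Consider the binary tree on the nodes $1,\dots,r$ in which $v$ has the children
$2v$ and $2v+1$, as far as these exist.
Its levels are $0,\dots,L$ with $L=\lfloor\log r\rfloor$.
A \emph{layout} consists of the following data.
\begin{enumerate}
\item An assignment of the blocks to the levels, such that each level gets as
many blocks as it has nodes.
Within a level, the blocks are placed on the nodes in the order of their indices.
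\item Powers of two $n+1\ge\theta_0\ge\theta_1\ge\dots\ge\theta_L\ge1$.
\item A multiplier $c_v\in\{0,\dots,4\}$ for every node $v\ge2$.
\end{enumerate}
A layout defines a plan with one group per node.
The group $G_v$ is the union of the blocks at $v$ and at its children.
A node $v\ge2$ on level $j$ gets the rate $\lambda_v=c_v\theta_j$, and the root
gets $\lambda_1=m-\sum_{v\ge2}\lambda_v$.

Each group has at most $k$ variables.
Two groups intersect only if their nodes are parent and child.
So the groups on even levels are disjoint, as are those on odd levels, and the
formula of the plan lies in $\cI_k^2$.

\begin{lem}\label{lem:heap}
There are at most $2r(n+1)\,40^r$ layouts.
Every integer vector $a\in\{1,\dots,n+1\}^r$ with $\sum_ta_t\le m$ is covered by
the plan of one of them.
\end{lem}

\begin{proof}
Encode the level $j$ of each block in unary with $L-j+1$ bits.
The total length is the same for all assignments, and it equals
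$r+\sum_{j<L}2^j(L-j)\le r+2^{L+1}\le3r$.
So there are at most $8^r$ assignments.
With $K=\lfloor\log(n+1)\rfloor$, the number of sequences $(\theta_j)$ is
$\binom{K+L+1}{L+1}\le2r(n+1)$.
There are at most $5^r$ choices of the multipliers.

Given $a$, fill the levels from the root downwards with the blocks in order of
decreasing $a_t$.
Write $a_v$ for the entry of the block placed at node $v$.
Let $\theta_j$ be the largest power of two not exceeding the smallest entry on
level $j$.
Then every entry on level $j$ is at least $\theta_j$, and every entry on level
$j+1$ is less than $2\theta_j$.

Working upwards, we define for each node $v\ge2$ the part $u_v\in[0,a_v]$ of its
entry that it passes to its parent.
Let $v$ lie on level $j$, and let $s_v$ be the sum of $u_w$ over its children
$w$. Then $0\le s_v<4\theta_j$. Put
\[
c_v=\lceil s_v/\theta_j\rceil,\qquad
\lambda_v=c_v\theta_j,\qquad
u_v=a_v-(\lambda_v-s_v).
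\]
We have $c_v\le4$ and $0\le\lambda_v-s_v<\theta_j\le a_v$, so indeed
$u_v\in[0,a_v]$.
For the root, define $s_1$ in the same way and put $u_1=0$.
Summing $\lambda_v=a_v-u_v+s_v$ over $v\ge2$ gives
$\sum_{v\ge2}\lambda_v=\sum_{v\ge2}a_v-s_1$.
Hence $\lambda_1\ge a_1+s_1$. Thus every node satisfies
\begin{equation}\label{eq:split}
\lambda_v\ \ge\ (a_v-u_v)+\sum_{w\text{ child of }v}u_w ,
\end{equation}
where all terms on the right are nonnegative.

Let $I$ be a set of nodes, and add up~\eqref{eq:split} over all groups that
contain a block placed in~$I$.
For each $v\in I$, the term $a_v-u_v$ occurs for $G_v$.
If $v\ge2$, the term $u_v$ occurs for the group of its parent.
So the sum is at least $\sum_{v\in I}a_v$.
\end{proof}

A planner that draws a layout uniformly at random therefore has loss
$M=2r(n+1)40^r$.
Lemma~\ref{lem:ras} gives our main upper bound.

\begin{theorem}\label{thm:two}
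For $3\le k\le n$, there is a RAS with
$\varepsilon^{-2}\,2^{O(n/k)}\poly(n)$ queries from $\cI_k^2$.
\end{theorem}

\subsection{Isolating a solution}

\begin{theorem}\label{thm:iso}
Given $3\le k\le n$, one can sample in polynomial time a system
$\psi\in\cI_k^2$ of parity equations such that, for every satisfiable
$n$-variable function $\Phi$,
\[
\Pr[\#(\Phi\land\psi)=1]\ \ge\ 2^{-O(n/k)}/\poly(n).
\]
\end{theorem}

\begin{proof}
In the first stage, choose $d\in\{0,\dots,n\}$ uniformly and draw $Q$ from the
above planner with $m=d+r$.
In the second stage, add for every block $B_t$ another $\mu_t$ random equations
on $B_t$.
The $\mu_t$ are independent, with $\Pr[\mu_t=\mu]=2^{-\mu}$ for
$1\le\mu\le n+1$, and $\mu_t=0$ otherwise.
Each block lies in a group, so the formula stays in $\cI_k^2$.

We claim the following for $0\le j\le r$.
If the elements of a set $F\ne\emptyset$ agree outside the last $j$ blocks, then
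the second-stage equations of these blocks leave exactly one element of $F$ with
probability at least $32^{-j}/|F|$.
This is clear for $j=0$.
For $j>0$, let $t=r-j+1$, and split $F$ into nonempty classes
$F_1,\dots,F_\nu$ according to the value on $B_t$.
Let $\mu=\lceil\log\nu\rceil+1$, so that $2\nu\le2^\mu<4\nu$.
We have $\mu_t=\mu$ with probability at least $1/(4\nu)$.
In that case, a given class is the only one to satisfy the equations on $B_t$
with probability at least $2^{-\mu}(1-\nu2^{-\mu})\ge1/(8\nu)$.
By induction and $\sum_i1/|F_i|\ge\nu^2/|F|$, the success probability is at least
\[
\frac1{32\nu^2}\sum_{i=1}^\nu\frac{32^{-(j-1)}}{|F_i|}\ \ge\ \frac{32^{-j}}{|F|}.
\]

With probability $1/(n+1)$ we have $d=\lceil\log|S|\rceil$.
Assume this, and apply the claim with $j=r$ to $F=S\cap Q$.
By Jensen's inequality and Lemma~\ref{lem:h} with $T=S$, the probability of
isolation is at least
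\[
32^{-r}\,\E\sum_{x\in F}\frac1{|F|^2}
\ \ge\ 32^{-r}\,2^{-m}\sum_{x\in S}h(x)^2
\ \ge\ 32^{-r}\,2^{-r-1}\,(2^rM)^{-2}.\qedhere
\]
\end{proof}

\section{Hiding a Subcube: The Lower Bounds}
\label{sec:low}

We identify a query with its solution set and call the fraction of $\{0,1\}^n$
that it contains its \emph{density}.
Let $\varepsilon=1/2$ and $d\ge2$.
Let $R$ be a set of at most $2^{d-2}$ assignments, and let $D$ be a subcube with
$d$ free variables.
No output is correct for both $S=R$ and $S=R\cup D$.
So if a RAS is run on both inputs with the same random choices, the two runs
differ with probability at least $1/2$. Consequently,
\begin{equation}\label{eq:hide}
\Pr[\text{the run on $R$ makes a query that misses $R$ and meets $D$}]
\ \ge\ \tfrac12 .
\end{equation}
This remains true if $R$ and $D$ are drawn independently at random.

\subsection{One set of independent subformulas}

\begin{theorem}\label{thm:lowI}
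There is a constant $c>0$ such that, for $1\le k\le\sqrt n$ and
$\varepsilon=1/2$, every RAS needs at least $(ck)^{n/k}$ queries if it is
restricted to $\cP_k$, and at least $(c\sqrt k)^{n/k}$ queries if it is
restricted to $\cI_k$.
\end{theorem}

\begin{proof}
At least one query is needed, so by taking $c\le1/100$ we may assume $k\ge100$.
Let $d=\lfloor n/2\rfloor$.
The class $\cI_k$ contains at most $n^n2^{n2^k}<\exp(2n^22^k)$ different sets.
A set of density $\alpha$ avoids $2^{d-2}$ independent uniform points with
probability at most $\exp(-\alpha2^{d-2})$.
By the union bound, we can fix $R$ such that every query missing $R$ has a
density $\alpha$ with $\alpha2^d\le8n^22^k$.

To choose $D$, first draw a set $V$ of variables as follows.
For $\cI_k$, include each variable independently with probability $1/2$.
For $\cP_k$, include from each prescribed block $B$ its first $J$ variables,
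where $J$ is uniform on $\{0,\dots,|B|\}$, independently for different blocks.
In both cases the distribution of $|V|$ is log-concave and symmetric about
$n/2$, so $\Pr[|V|=d]\ge1/(n+1)$.
Condition on $|V|=d$, leave the variables in $V$ free, and fix all others
uniformly at random.

Consider a nonempty query that misses $R$.
It is a product of sets of densities $\alpha_t$ over a partition of the
variables into groups $G_t$ of size at most $k$.
For $\cP_k$ these are the prescribed blocks.
For $\cI_k$, merge groups as long as their size stays at most $k$.
Afterwards, at most one group has size at most $k/2$.
Let $J_t=|V\cap G_t|$ and $z_t=\alpha_t2^{J_t}$, so that
$\prod_tz_t=\alpha2^d$.

Given $V$, the projections of $D$ to the groups are independent.
By Markov's inequality, the $t$-th projection meets the $t$-th factor of the
query with probability at most
\[
\min\{1,z_t\}=\sqrt{z_t}\cdot2^{-|J_t+\log\alpha_t|/2}.
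\]
Multiply these bounds, and then drop the conditioning on $|V|=d$ at the cost of
a factor $n+1$. This makes the $J_t$ independent, and we obtain
\[
\Pr[\text{the query meets }D]\ \le\
(n+1)\sqrt{8n^22^k}\ \prod_t\E\,2^{-|J_t+\log\alpha_t|/2}.
\]
For every real $\xi$ we have $\sum_{j\in\mathbb Z}2^{-|j-\xi|/2}<7$.
So each factor of the product is at most
$\min\{1,\,7\max_j\Pr[J_t=j]\}$.
For $\cP_k$, at least $n/k-1$ factors are at most $\rho=7/k$.
For $\cI_k$, the variable $J_t$ is binomial and
$\max_j\Pr[J_t=j]\le|G_t|^{-1/2}$, so at least $n/k-1$ factors are at most
$\rho=10/\sqrt k$.

The run on $R$ is independent of $D$.
By~\eqref{eq:hide}, the number of queries is at least
\[
\frac{\rho^{\,1-n/k}}{2(n+1)\sqrt{8n^22^k}}\ \ge\ \rho^{-n/k}\,2^{-O(n/k)},
\]
where we used $k\le\sqrt n\le n/k$.
\end{proof}

\subsection{Arbitrary $k$-CNFs}

We use H\aa stad's switching lemma~\cite{H} in the form given by
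Beame~\cite{B}.
Leave a uniformly random set of $d\le n/7$ variables of a $k$-CNF free, and fix
the others uniformly at random.
Then, for $s\ge1$, the restricted function has decision tree depth at least $s$
with probability at most $(7kd/n)^s$.

\begin{theorem}\label{thm:lowC}
For $1\le k\le n$ and $\varepsilon=1/2$, every RAS with queries from $\cC_k$
needs at least $2^{n/(42k)-4}$ queries.
\end{theorem}

\begin{proof}
Let $d=\lfloor n/(14k)\rfloor$.
We may assume $d\ge2$, as the bound is less than $1$ otherwise.
Let $D$ be a uniformly random subcube with $d$ free variables.

Consider a $k$-CNF of density $\alpha>0$, and choose $s\ge1$ with
$2^{s-1}\le\alpha^{-1/2}<2^s$.
Its restriction to $D$ has depth at least $s$ with probability at most $2^{-s}$.
If the restriction is satisfiable and has smaller depth, then it accepts at
least a fraction $2^{-(s-1)}$ of $D$.
The expected accepted fraction is $\alpha$.
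By Markov's inequality, the $k$-CNF therefore meets $D$ with probability at most
$2^{-s}+\alpha2^{s-1}\le2\sqrt\alpha$.

Let the RAS make at most $q\ge1$ queries, and let $R$ consist of $2^{d-2}$
independent uniform points.
With its random choices fixed, the RAS is a binary decision tree that contains
fewer than $2^q$ queries.
The probability that one of these has density at least $4(q+3)2^{-d}$ and misses
$R$ is at most $2^qe^{-(q+3)}<1/4$.
So~\eqref{eq:hide} gives
\[
\frac12\ \le\ \frac14+2q\sqrt{4(q+3)2^{-d}}\ \le\ \frac14+8\,q^{3/2}\,2^{-d/2}.
\]
Hence $q\ge2^{(d-10)/3}\ge2^{n/(42k)-4}$.
\end{proof}

The same subcube shows that the exponent in Theorem~\ref{thm:iso} has the right
order.
A function with exactly one solution in $D$ has depth $d$.
So for every distribution on $k$-CNFs there is a subcube in which a solution is
isolated with probability at most $2^{-\lfloor n/(14k)\rfloor}$.
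Limits on oblivious isolation were already studied in~\cite{CIKP}, and we claim
no novelty for this last observation.

\end{document}
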